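# Critical Pilot Sizes and Moment Orders for Two-Stage Fixed-Width Intervals, with an Application to Projected High-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage fixed-width confidence intervals are usually justified by a random central limit theorem (RCLT). We determine how far this assumption can be dropped when the data are i.i.d. and the final sample size is computed from the sample variance of a pilot sample. Let the optimal sample size be of order $a$, and let the pilot size be non-random and of order $a^\beta$. If the observations have $r$ finite moments, $2\le r\le4$, and $0<\beta<2r/(r+4)$, then every fixed-sample limit law of a permutation-symmetric statistic remains valid at the two-stage sample size. For the rule of Chang and Steland, where $\beta=1/2$, a finite variance suffices. For $2r/(r+4)<\beta\le1$ we construct a distribution with $r$ moments and a symmetric, asymptotically linear estimator whose coverage has lower limit at most $1-1/e$, whatever the nominal level. For high-dimensional projections whose weights depend on the sample size, we show that the RCLT stated by Chang and Steland is false, and we find the critical moment order for every $0<\beta<1$. For $\beta=1/2$, uniform integrability of the $r$th powers of the projections, together with a positive limiting variance, guarantees the nominal asymptotic coverage if and only if $r\ge(3+\sqrt{41})/4$.

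*Keywords:* Anscombe's condition, concentration function, high-dimensional data, random central limit theorem, two-stage sampling

## 1. Introduction

We study the central assumption behind nonparametric two-stage confidence intervals of fixed width. In these procedures, which go back to Stein (1945) and Mukhopadhyay (1980), a pilot sample determines the final sample size and is then reused for estimation. Chang and Steland (2019), abbreviated CS below, prove asymptotically correct coverage for estimators that satisfy the RCLT and admit a suitable variance estimator. Much of their paper is devoted to verifying the RCLT in applications. We ask how far their results extend when it is not available.

The standard route to the RCLT is the uniform continuity condition of Anscombe (1952). Aldous (1978) showed that this condition is necessary if a limit law is to survive every asymptotically deterministic random index. Variants are given by Berti et al. (2012) and Berckmoes (2016). Glynn and Whitt (1992) and Blanchet, Glynn and Yang (2026) work with functional limit theorems. All of these control the estimator jointly over many sample sizes. Discarding the pilot avoids the need for such control, but wastes a divergent number of observations and so gives up second order efficiency.

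A two-stage sample size is a rather special random index, since it depends on only part of the data. We find that this replaces Anscombe's condition up to a threshold, and we locate the threshold in two settings.

For a fixed distribution with $r$ moments, the critical exponent of the pilot size is $2r/(r+4)$. Below it, the unordered two-stage sample is asymptotically indistinguishable from an i.i.d. sample of independent size. In particular, when the sample size rule of CS is based on the sample variance, their RCLT assumption can be replaced by the ordinary central limit theorem for all symmetric estimators. Above the critical exponent this is false, even for data with a density.

For high-dimensional projections with varying weights, CS assert the RCLT under uniform integrability of the squares. We give a counterexample in which their own interval fails, although the weight vectors converge and have at most two non-zero entries. We then show that the exact moment requirement for their pilot size is $(3+\sqrt{41})/4\approx2.351$. This positive result cannot come from the RCLT, which fails in this setting even for Gaussian data.

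The closest earlier idea known to us is due to Blanc (2023). In adaptive data analysis, he shows that a function of $m$ randomly chosen observations out of $n$, taking $K$ values, carries $O(mK/n)$ units of information about the whole sample. For a Stein-type rule, $mK/n$ is typically of order $\sqrt m$ or more, so this bound is vacuous. We obtain the sharp exponents by also using the probability that the sample size is unchanged when part of the pilot is redrawn. The tools are the decomposition of Hoeffding (1948), the noise operator (O'Donnell, 2014, Chapter 8) and classical concentration function bounds.

Our counterexamples are built for a given pilot size function and fail along a sequence of designs. They mark the limits of general theorems and are not meant to describe typical data. Two boundary cases, specified below, remain open.

Section 2 treats a fixed distribution and Section 3 treats projections. Each section ends with its proofs.

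## 2. Two-stage intervals without the random central limit theorem

Let $\xi_1,\xi_2,\dots$ be i.i.d. elements of a measurable space. Let $Y_i=\varphi(\xi_i)$ be real-valued with law $F$, mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For a half-width $d$ and a level $1-\alpha$, put
$$z=\Phi^{-1}(1-\alpha/2),\qquad a=z^2/d^2 .$$
The optimal sample size is $a\sigma^2$. Both frameworks of CS, namely $d\downarrow0$ at fixed $\alpha$ and $\alpha\downarrow0$ at fixed $d$, send $a$ to infinity. Limits refer to $a\to\infty$ unless stated otherwise. Given estimators $\hat\mu_n=\hat\mu_n(\xi_1,\dots,\xi_n)$, the procedure is the following.

**Stage I:** Observe a non-random number $m=m(a)$ of units and compute $\hat\sigma_m^2=m^{-1}\sum_{i\le m}(Y_i-\bar Y_m)^2$.

**Stage II:** Extend the sample to the size
$$\tau=\max\{m,\lfloor a\hat\sigma_m^2\rfloor+1\}.\tag{2.1}$$

**Solution:** Report $I=[\hat\mu_\tau-d,\hat\mu_\tau+d]$.

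In the notation of CS, $m=N_0$ and $\tau=\widehat N_{opt}$. The divisor $m-1$ in $\hat\sigma_m^2$ would only rescale $a$.

**Assumption (P):** $m\asymp a^\beta$ for some $0<\beta\le1$, that is, $m/a^\beta$ is bounded away from $0$ and $\infty$ for large $a$.

The pilot size $m\approx(fz/d)^{2/(1+\gamma)}$ of Mukhopadhyay (1980) and of Remark 2.2 in CS has $\beta=1/(1+\gamma)$. The three-observation rule of CS has $\beta=1/2$, where $f$ is a scale estimate from three extra observations. Like CS, we condition on $f$, and we assume $f>0$.

Call a sequence $g_n=g_n(\xi_1,\dots,\xi_n)$ *admissible* if each $g_n$ is measurable, symmetric in its arguments and takes values in $[0,1]$. Define
$$\Delta_a=\sup_{(g_n)\text{ admissible}}\Big|Eg_\tau-\sum_nP(\tau=n)\,Eg_n\Big| .$$
This is the total variation distance between the two-stage sample, listed in uniformly random order, and an i.i.d. sample whose size is independent of the data and distributed as $\tau$.

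### 2.1 Pilot samples below the critical size

Put $\beta_r=2r/(r+4)$, so that $\beta_2=2/3$ and $\beta_4=1$.

**Theorem 2.1.** *Let $2\le r\le4$ and $E|Y_1|^r<\infty$. Suppose that (P) holds with $\beta<\beta_r$. Then the following assertions hold.*

*(i) $\Delta_a\to0$.*

*(ii) If symmetric statistics $T_n$ converge in distribution to $T$ as $n\to\infty$, then $T_\tau\xrightarrow{d}T$.*

*(iii) If $\hat\mu_n$ is symmetric and $\sqrt n(\hat\mu_n-\mu)\xrightarrow{d}N(0,\sigma^2)$, then $P(\mu\in I)-(1-\alpha)\to0$ in both frameworks.*

**Remark 2.1.** For $\beta=1/2$ the theorem holds for every $F$ with finite positive variance, including lattice and singular distributions. An estimator that is not symmetric can be applied after shuffling the final sample, which leaves its fixed-sample distribution unchanged.

A pilot proportional to $a$ is used when a lower bound for the variance is known (Mukhopadhyay and Duggan, 1997). In that case, negligible remainder terms still remain negligible.

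**Theorem 2.2.** *Let $EY_1^4<\infty$, $m\to\infty$ and $\limsup m/(a\sigma^2)<1$. If $(g_n)$ is admissible and $Eg_n\to0$, then $Eg_\tau\to0$. Consequently, if $\hat\mu_n$ is symmetric and*
$$\sqrt n(\hat\mu_n-\mu)=n^{-1/2}\sum_{i\le n}h(\xi_i)+o_P(1),\qquad Eh(\xi_1)=0,\quad Eh(\xi_1)^2=\sigma^2,$$
*then $P(\mu\in I)-(1-\alpha)\to0$ in both frameworks.*

### 2.2 Pilot samples above the critical size

Neither the exponent in Theorem 2.1 nor the moment order in Theorem 2.2 can be improved.

**Theorem 2.3.** *Let $2\le r<4$ and suppose that (P) holds with $\beta_r<\beta\le1$. Take $\xi_i=Y_i$. There is a symmetric law $F$ with a Lebesgue density, $E|Y_1|^r<\infty$ and $\limsup m/(a\sigma^2)<1$, and there are permutation-symmetric events $B_n$ determined by $Y_1,\dots,Y_n$, such that*
$$\lim_{n\to\infty}P(B_n)=0,\qquad\limsup_{a\to\infty}P(B_\tau)\ge1/e .$$
*The estimator that equals $\bar Y_n$ off $B_n$ and $n$ on $B_n$ is symmetric and asymptotically linear. Its interval satisfies $\liminf P(\mu\in I)\le1-1/e$ in both frameworks.*

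For Mukhopadhyay's rule, the critical value is therefore $\gamma=2/r-1/2$. We do not decide the boundary case $\beta=\beta_r$ for $r<4$.

### 2.3 Proofs

We use two classical bounds for i.i.d. $Z_1,Z_2,\dots$, both found in Esseen (1968).

**(C1)** (Kolmogorov–Rogozin) If $Z_1$ is real and $\sup_xP(|Z_1-x|\le\delta)\le1-\delta$ for some $\delta>0$, then $P(\sum_{i\le k}Z_i\in J)\le C_\delta(1+|J|)/\sqrt k$ for every interval $J$.

**(C2)** If $Z_1$ takes values in $\mathbb R^2$ and is not concentrated on a line, then $P(\sum_{i\le k}Z_i\in Q)\le C/k$ for every unit square $Q$, where $C$ depends only on the law of $Z_1$.

Fix $0<\rho<1$. Form a second pilot $\xi_1',\dots,\xi_m'$ by keeping each $\xi_i$ with probability $\rho$ and otherwise replacing it by a fresh copy, independently over $i$. A prime marks quantities computed from the second pilot. For an event $G$ determined by the pilot, put
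$$\kappa=P(\{\tau=\tau'\}\cap G\cap G').$$

**Lemma 2.1.** *Let $\tau\ge m$ be any integer-valued function of the pilot. Let $W$ be a finite set of integers with $n_0=\min W\ge m/\rho$. If $(g_n)$ is admissible and $Eg_n\le\varepsilon$ for all $n\in W$, then*
$$\Big|Eg_\tau-\sum_nP(\tau=n)Eg_n\Big|\le P(G^c\cup\{\tau\notin W\})+\sqrt{\varepsilon\Lambda},\qquad\Lambda=\frac{m|W|\kappa}{\rho n_0}.$$

*Proof.* Put $f_n=\mathbf 1(\{\tau=n\}\cap G)$. Both
$$Eg_\tau-\sum_{n\in W}E(f_ng_n)\quad\text{and}\quad\sum_nP(\tau=n)Eg_n-\sum_{n\in W}Ef_n\,Eg_n$$
lie between $0$ and $P(G^c\cup\{\tau\notin W\})$. It thus suffices to bound $\sum_{n\in W}|\operatorname{Cov}(f_n,g_n)|$.

Write $[n]=\{1,\dots,n\}$, and let $f_n=\sum_{A\subset[m]}f_{n,A}$ and $g_n=\sum_{A\subset[n]}g_{n,A}$ be the orthogonal Hoeffding decompositions. By symmetry, $Eg_{n,A}^2$ depends only on $|A|$. The proportion of $k$-subsets of $[n]$ that lie in $[m]$ is at most $(m/n)^k$. Since $m/(\rho n)\le1$,
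$$\sum_{\emptyset\ne A\subset[m]}\rho^{-|A|}Eg_{n,A}^2\le\frac m{\rho n}\operatorname{Var}g_n\le\frac{m\varepsilon}{\rho n_0}.$$
A Hoeffding component integrates to zero in each of its arguments, and all units in $A$ are kept with probability $\rho^{|A|}$. Hence
$$\sum_{A\subset[m]}\rho^{|A|}Ef_{n,A}^2=E(f_nf_n')=P(\{\tau=\tau'=n\}\cap G\cap G').$$
Now $\operatorname{Cov}(f_n,g_n)=\sum_{\emptyset\ne A\subset[m]}E(f_{n,A}g_{n,A})$. The Cauchy–Schwarz inequality over the pairs $(n,A)$ gives $\sum_{n\in W}|\operatorname{Cov}(f_n,g_n)|\le\sqrt{\varepsilon\Lambda}$. ∎

We next bound $\kappa$ for the rule (2.1). This rule is shift invariant, so we may center the $Y_i$. Fix $L\ge1$ and put
$$S=\sum_{i\le m}Y_i,\qquad G=\{|S|\le L\sqrt m,\ \tau>m\},\qquad\lambda=\frac ma,\qquad\ell=1+\sqrt m\,\lambda\log(2+1/\lambda).$$

**Lemma 2.2.** *Suppose that $\lambda\le\lambda_0$.*

*(i) If the law of $Y_1$, which may depend on $m$, satisfies the hypothesis of (C1) with a fixed $\delta$, then $\kappa\le C\ell/\sqrt m$.*

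*(ii) If this law is fixed and has at least three support points, then $\kappa\le C\ell/m$.*

*The constants depend only on $L$, $\rho$, $\lambda_0$ and on $\delta$ or $F$, respectively.*

*Proof.* Let $R$ be the set of replaced indices. For some $c>0$, both $|R|$ and $m-|R|$ are at least $cm$, except with probability at most $2e^{-cm}$. Condition on such a set $R$ and define
$$D_1=\sum_{i\in R}(Y_i-Y_i'),\qquad D_2=\sum_{i\in R}(Y_i^2-Y_i'^2),\qquad t=\frac{S+S'}m .$$
Since $D_1=S-S'$, we have the exact identity
$$m(\hat\sigma_m^2-\hat\sigma_m'^2)=D_2-\frac{S^2-S'^2}m=D_2-tD_1 .$$
On $\{\tau=\tau'\}\cap G\cap G'$ it follows that
$$|D_2-tD_1|\le\lambda,\qquad|D_1|\le2L\sqrt m,\qquad|D_2|\le\lambda_0+L^2.\tag{2.2}$$

Condition further on the pairs $(Y_i,Y_i')$, $i\in R$. This fixes $D_1$ and $D_2$, whereas $mt$ equals a constant plus $2\sum_{i\notin R}Y_i$. If $D_1\neq0$, the first inequality in (2.2) confines $mt$ to an interval of length $2m\lambda/|D_1|$. By (C1), its conditional probability is at most
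$$C\min\{1,\ m^{-1/2}+\sqrt m\,\lambda/|D_1|\},$$
where the minimum is read as $1$ if $D_1=0$.

Let $M$ be the supremum of $P(|D_2|\le\lambda_0+L^2,\ b\le|D_1|<b+1\mid R)$ over the integers $b\ge0$ and the sets $R$ under consideration. Summing over $b\le2L\sqrt m$ yields
$$\kappa\le2e^{-cm}+CM\Big(1+2L+\int_0^{2L\sqrt m}\min\{1,\sqrt m\,\lambda/u\}\,du\Big)\le2e^{-cm}+CM\ell,$$
because the integral is at most $\sqrt m\,\lambda(1+\log_+(2L/\lambda))$.

Applying (C1) to $D_1$ gives $M\le C/\sqrt m$, which proves (i). Three points of a parabola are never collinear. Hence, in case (ii), the vector $(Y_i-Y_i',\,Y_i^2-Y_i'^2)$, $i\in R$, is not concentrated on a line, and (C2) gives $M\le C/m$. ∎

*Proof of Theorems 2.1 and 2.2.* Center the $Y_i$. Choose $\rho$ with $\limsup m/(a\sigma^2)<\rho<1$, take $G$ as above, and put
$$W=\{n:|n-a\sigma^2|\le a\eta+1\},$$
with $\eta$ chosen as follows.

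In Theorem 2.1 we may assume $r<4$, because the inequality $\beta<\beta_r$ is strict. The Marcinkiewicz–Zygmund law of large numbers for the $Y_i^2$, together with $\bar Y_m^2=O_P(1/m)$, gives $\hat\sigma_m^2-\sigma^2=o_P(m^{2/r-1})$. We can therefore choose $\eta=o(m^{2/r-1})$ with $P(|\hat\sigma_m^2-\sigma^2|>\eta)\to0$. In Theorem 2.2 we take $\eta=L/\sqrt m$.

In both cases $\eta\to0$ and $n_0\asymp a$, and eventually $n_0\ge m/\rho$. By Chebyshev's inequality,
$$\lim_{L\to\infty}\limsup_{a\to\infty}P(G^c\cup\{\tau\notin W\})=0 .$$
We apply Lemma 2.1 with $\varepsilon=1$ for Theorem 2.1, and with $\varepsilon=\sup_{n\ge m}Eg_n$ for Theorem 2.2. It is then enough to show, for fixed $L$, that $\Lambda\to0$ in the first case and $\Lambda=O(1)$ in the second.

Suppose first that $F$ has at least three support points. Lemma 2.2(ii) gives $\Lambda\le C(\eta+1/a)\ell$, and $\ell=O(\sqrt m)$. This proves $\Lambda=O(1)$ for Theorem 2.2. For Theorem 2.1,
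$$\Lambda\le C\big(\eta+m^{2/r+1/2}a^{-1}\log a+\sqrt m/a\big)\to0,$$
since $\beta<\beta_r$ means $\beta(2/r+1/2)<1$.

Suppose now that $F$ has two support points. Then $Y_i^2=c_0Y_i+\sigma^2$ for a constant $c_0$, and $\tau$ is a function of the lattice variable $S$. Delete from $W$ the values that $\tau$ cannot take on $G$.

- If $c_0\ne0$, then $|W|\le C\sqrt m$. Moreover, (2.2) gives $|D_1||c_0-t|\le\lambda$, and $|t|\le2L/\sqrt m$ on $G\cap G'$. Thus $D_1$ is bounded on the event defining $\kappa$, and (C1) gives $\kappa\le C/\sqrt m$. Hence $\Lambda\le C\lambda$.
- If $c_0=0$, then $\hat\sigma_m^2=\sigma^2-S^2/m^2$, so $|W|\le L^2/\lambda+2$. Lemma 2.2(i) gives $\Lambda\le C\kappa\le C\{m^{-1/2}+\lambda\log(2+1/\lambda)\}$.

Both bounds stay bounded, and they vanish when $\lambda\to0$. This proves Theorem 2.1(i) and the first assertion of Theorem 2.2.

For Theorem 2.1(ii), take $g_n$ to be a continuous $[0,1]$-valued function of $T_n$ and use $\tau\ge m\to\infty$. For Theorem 2.2, take $g_n$ to be the indicator that the symmetric remainder exceeds a fixed positive number in absolute value, and apply Anscombe's theorem to the i.i.d. sum.

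Since $\tau/a\to\sigma^2$ in probability, we obtain $\sqrt a(\hat\mu_\tau-\mu)\xrightarrow{d}N(0,1)$ under the assumptions of either coverage statement. Finally, $P(\mu\in I)=P(\sqrt a|\hat\mu_\tau-\mu|\le z)$, and Pólya's theorem gives convergence uniformly in $z$. ∎

*Proof of Theorem 2.3.* The idea is that the value of $\tau$ can identify one large pilot observation.

Choose $h_0>0$ with $m\le h_0a/2$ for all large $a$, and put $a_0=m_0=1$. Since $m^{2/r+1/2}/a\to\infty$, we can choose $a_1,a_2,\dots$ recursively so that $m_k=m(a_k)$ and $h_k=(2^{-k}m_k)^{2/r}$ satisfy
$$a_k>4a_{k-1},\qquad m_k\ge2^km_{k-1},\qquad h_k>2h_{k-1},\qquad\frac{a_kh_{k-1}}{\sqrt{m_k}\,h_k}\le\frac1{k^2}.\tag{2.3}$$

Let the *level* $K$ of an observation have $P(K=k)=1/m_k$ for $k\ge1$, with the remaining mass at $0$. Given $K=k$, let $Y^2$ be uniform on $[h_k,2h_k]$, and give $Y$ an independent fair sign. This law is symmetric and has a density, and $\sigma^2\ge h_0$. Moreover,
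$$E|Y|^r\le2^{r/2}\Big(h_0^{r/2}+\sum_{k\ge1}2^{-k}\Big)<\infty .$$

Put $v_k=E(Y^2\mid K<k)$ and $t_k=kh_{k-1}\sqrt{m_k}$. The intervals $J_k=[a_k\sigma^2/2,\,2a_k\sigma^2]$, $k\geq1$, are disjoint. For $n\in J_k$, let $B_n$ be the event that some $i\le n$ satisfies
$$Y_i^2\in[h_k,2h_k]\quad\text{and}\quad\big|m_kn/a_k-(m_k-1)v_k-Y_i^2\big|\le t_k .$$
For all other $n$, let $B_n$ be empty. These events are symmetric. For $n\in J_k$, (2.3) gives
$$P(B_n)\le2a_k\sigma^2\cdot\frac1{m_k}\cdot\frac{2t_k}{h_k}\le\frac{4\sigma^2}k .$$

Now take $a=a_k$ and let $k\to\infty$. Let $E_k$ be the event that exactly one pilot observation has level $k$ and all the others have lower levels. Since $m_kP(K\ge k)\to1$, we have $P(E_k)\to1/e$.

Given $E_k$, let $y$ denote the observation of level $k$, so that $y^2\le2m_k$. The other observations are i.i.d. and centered, with bounded variance $v_k$ and with squares at most $2h_{k-1}$. Therefore $S^2/m_k=O_P(1)$, and Chebyshev's inequality gives
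$$m_k\hat\sigma_{m_k}^2=y^2+(m_k-1)v_k+O_P(h_{k-1}\sqrt{m_k}).$$

The estimator $\hat\sigma^2_{m_k}$ remains consistent given $E_k$, because $P(E_k)$ is bounded away from zero. With conditional probability tending to one, we thus have $\tau\in J_k$ and $|m_k\tau/a_k-m_k\hat\sigma^2_{m_k}|\le m_k/a_k=O(1)$. Since $t_k/(h_{k-1}\sqrt{m_k})\to\infty$, it follows that $P(B_\tau\mid E_k)\to1$.

On $B_\tau$ the estimate equals $\tau\ge m$. This eventually exceeds $d$ in either framework, whereas $\mu=0$. ∎

## 3. Application to projections with varying weights

### 3.1 Procedure and critical moment order

Let $\mathbf X_{ni}$ be a random vector of dimension $p_n$ obtained from the unit $\xi_i$ by a measurable map depending on $n$. For example, it may consist of the first $p_n$ variables recorded on that unit. No restriction is placed on $p_n$. For non-random weight vectors $\mathbf w_n$, write
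$$\varphi_n(\xi_i)=\mathbf w_n^\top\mathbf X_{ni},\qquad\theta_n=E\varphi_n(\xi_1),\qquad\sigma_n^2=\operatorname{Var}\varphi_n(\xi_1),\qquad T_n=\frac1n\sum_{i\le n}\varphi_n(\xi_i).$$
The procedure of CS computes $\tau$ by (2.1) from $Y_i=\varphi_m(\xi_i)$, $i\le m$. It then reports $I=[T_\tau-d,T_\tau+d]$ as an interval for $\theta_\tau$.

**Assumption (U$_r$):** The variables $|\varphi_n(\xi_1)|^r$, $n\ge1$, are uniformly integrable, and $\sigma_n^2\to\sigma^2>0$.

Theorem 3.1 of CS asserts the RCLT for $T_n$ under (U$_2$). Its proof applies Kolmogorov's inequality within one row of the array, although sums at different sample sizes involve different weights. In fact, no moment condition implies the assertion. Take independent standard normal coordinates and let $\mathbf w_n=\mathbf e_n$ be the $n$th unit vector. The variables $\sqrt n\,T_n$ are then i.i.d. standard normal. The first $n\ge a$ with $T_n>0$ is a stopping time asymptotic to $a$, and the statistic is always positive at that time.

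It remains to decide whether the particular sample size (2.1) is harmless. For $0<\beta<1$, define
$$r^*(\beta)=\max\Big\{\frac{2-\beta+\sqrt{\beta^2+12\beta+4}}2,\ \ \beta+\sqrt{\beta^2+4\beta}\Big\}.$$
This function increases from $2$ to $1+\sqrt5$, and its two branches meet at $\beta=2/3$.

**Theorem 3.1.** *Suppose that (P) holds with $0<\beta<1$.*

*(i) Let (U$_r$) hold with $r>r^*(\beta)$, or with $r=r^*(\beta)$ if $\beta<2/3$. Then*
$$\sqrt\tau\,(T_\tau-\theta_\tau)\xrightarrow{d}N(0,\sigma^2),$$
*and $P(\theta_\tau\in I)-(1-\alpha)\to0$ in both frameworks.*

*(ii) Let $2\le r<r^*(\beta)$. There is an array satisfying (U$_r$) such that, for every fixed $\alpha\in(0,1)$,*
$$\liminf_{d\downarrow0}P(\theta_\tau\in I)\le1-1/e .$$
*In this example, $\mathbf X_{ni}$ consists of the first $n$ of a fixed sequence of centered variables on unit $i$, with uniformly bounded $r$th absolute moments. The weights are $\mathbf w_n=\mathbf e_1+n^{-\nu}\mathbf e_n$ for $n\ge2$ and some $\nu>0$.*

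**Remark 3.1.** For the pilot size of CS, the theorem gives an exact criterion. Assumption (U$_r$) guarantees the nominal asymptotic coverage at all levels if and only if
$$r\ge r^*(1/2)=\frac{3+\sqrt{41}}4 .$$
For $\beta\ge2/3$, we leave the single value $r=r^*(\beta)$ open.

### 3.2 Proofs

The number $r^*(\beta)$ is the unique positive zero of the strictly decreasing function
$$\chi(r)=1-\frac r2+\beta\Big(\frac2r-\frac12\Big)+\Big(\frac{3\beta}2-1\Big)_+ .$$

We need two inequalities for independent centered random variables $Z_i$. For $1\le s\le2$, von Bahr and Esseen (1965) show that $E|\sum Z_i|^s\le2\sum E|Z_i|^s$. If $v=\sum EZ_i^2$ and $u,y>0$, then
$$P\Big(\Big|\sum Z_i\Big|\ge u,\ \max_i|Z_i|\le y\Big)\le2\Big(\frac{ev}{uy}\Big)^{u/y}.\tag{3.1}$$
This is a form of the inequality of Fuk and Nagaev (1971). It follows from Bennett's inequality applied to $Z_i\mathbf 1(Z_i\le y)$ and to $-Z_i\mathbf 1(-Z_i\le y)$.

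*Proof of Theorem 3.1(i).* We may assume $2<r<4$. Put $\psi_n=\varphi_n-\theta_n$. The variables $|\psi_n(\xi_1)|^r$ are again uniformly integrable.

We first check that the hypothesis of (C1) holds for $\psi_m(\xi_1)$ with a fixed $\delta$, for all large $m$. Suppose that $P(|\psi_m(\xi_1)-x|>\delta)<\delta\le1/2$ for some $x$. Then $|x|\le C$ by Markov's inequality, and Hölder's inequality gives $\sigma_m^2\le\delta^2+C\delta^{1-2/r}$. This is impossible for small $\delta$.

The von Bahr–Esseen inequality with $s=r/2$ gives $\hat\sigma_m^2-\sigma_m^2=O_P(m^{2/r-1})$. In particular, $\tau/a\to\sigma^2$ in probability. Take $\rho=1/2$, take $G$ as in Lemma 2.2, and put
$$W=\{n:|n-a\sigma_m^2|\le Lam^{2/r-1}+1\}.$$
Then $\limsup P(G^c\cup\{\tau\notin W\})\to0$ as $L\to\infty$. For fixed $L$, Lemma 2.2(i) gives
$$\Lambda\le Cm^{2/r-1/2}\,\ell .$$

Fix $x>0$ and an integer $j\ge2/(1-\beta)$. Consider the symmetric events
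$$B_n=\Big\{\max_{i\le n}|\psi_n(\xi_i)|>x\sqrt n/j\Big\}.$$
Uniform integrability gives $P(B_n)=o(n^{1-r/2})$, so Lemma 2.1 applies to their indicators with $\varepsilon=o(a^{1-r/2})$.

If $\beta<2/3$, then $\ell=O(1)$ and $\varepsilon\Lambda=o(a^{\chi(r)})$. For every $\beta$ we have $\varepsilon\Lambda=o(a^{\chi(r)}\log a)$. Under the hypotheses of (i), therefore, $\varepsilon\Lambda\to0$. Letting $L\to\infty$ shows that $P(B_\tau)\to0$.

Uniformly for $n\in[a\sigma^2/2,\,2a\sigma^2]$, inequality (3.1) gives
$$P\Big(\Big|\sum_{i\le m}\psi_n(\xi_i)\Big|>x\sqrt n,\ B_n^c\Big)\le2\Big(\frac{e\,j\,m\sigma_n^2}{x^2n}\Big)^j=O(a^{-2}).$$
There are $O(a)$ such values of $n$, and $\tau$ is one of them with probability tending to one. A union bound, combined with $P(B_\tau)\to0$, yields
$$\tau^{-1/2}\sum_{i\le m}\psi_\tau(\xi_i)\xrightarrow{P}0 .$$

Given the pilot, $\tau$ is fixed and the later units are i.i.d. By Lindeberg's theorem and $m=o(a)$, the law of $n^{-1/2}\sum_{m<i\le n}\psi_n(\xi_i)$ tends to $N(0,\sigma^2)$, uniformly over the same range of $n$. Adding the two sums proves the limit law. The coverage statement follows as in Section 2. ∎

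*Proof of Theorem 3.1(ii).* Choose $q\in(r,r^*(\beta))$, so that $q>2$ and $\chi(q)>0$. Let $\xi=(\zeta,U)$, where $\zeta$ is a fair sign and $U$ is an independent uniform variable on $(0,1)$. We construct centered projections of the form
$$\varphi_n(\xi)=\zeta\,(1+u_n(U)),\qquad u_n\ge0 .$$

Choose $a_k\to\infty$, with $a_1$ large, such that $m(a_k)<a_k/2$ and $m(a_{k+1})>2a_k$. The sets $\{m(a_k)\}$ and $[a_k/2,2a_k]$, $k\ge1$, are then pairwise disjoint. Put $u_n=0$ for all $n$ outside them. In the rest of the proof we write
$$a=a_k,\qquad m=m(a_k),\qquad H=m^{1/q},\qquad L=\log a .$$

*The projection at the pilot size.* For $0<u\le1/m$, put $y(u)=H(1+mu)\in[H,2H]$ and $u_m(u)=y(u)-1$. For $u>1/m$, put $u_m(u)=0$. Then $Eu_m(U)^q\le2^q$.

Suppose that exactly one pilot unit $i$ has $U_i\le1/m$. Then $\hat\sigma_m^2=Q_s(y(U_i))$, where
$$Q_s(y)=\frac{m-1+y^2}m-\frac{(s+y)^2}{m^2},\qquad s=\zeta_i\sum_{l\le m,\ l\ne i}\zeta_l .\tag{3.2}$$

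*The projections at the final sizes.* For $n\in[a/2,2a]$, define
$$A_n=\big\{u\in(0,1/m]:\lfloor aQ_s(y(u))\rfloor+1=n\text{ for some integer }s\text{ with }|s|\le L\sqrt m\big\},$$
and put $u_n=L\sqrt a\,\mathbf 1_{A_n}$.

We bound the Lebesgue measure of $y(A_n)$ in two ways.

- For $y\in[H,2H]$ and $|s|\le L\sqrt m$, we have $dQ_s(y)/dy\ge H/m$. Each $s$ thus contributes an interval of length at most $m/(aH)$, and the total length is at most $3Lm^{3/2}/(aH)$.
- In the same range, $0\le(s+y)^2/m\le4L^2$. By (3.2), $y^2$ then lies in an interval of length at most $m/a+4L^2\le5L^2$ that does not depend on $s$. Hence $y$ lies in an interval of length at most $3L^2/H$.

The map $u\mapsto y(u)$ has slope $mH$, and so
$$P(U\in A_n)\le\frac{3L^2}{mH^2}\min\Big\{1,\frac{m^{3/2}}a\Big\}.$$
Inserting $H=m^{1/q}$ and $m\asymp a^\beta$, we obtain, uniformly in $n\in[a/2,2a]$,
$$Eu_n(U)^q=(L\sqrt a)^q\,P(U\in A_n)=O\big(L^{q+2}a^{-\chi(q)}\big)\to0 .\tag{3.3}$$

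*Verification of the assumptions.* The $\varphi_n(\xi)$ are bounded in $L^q$, so their $r$th absolute powers are uniformly integrable. We also have $Eu_m(U)^r\le2^rm^{r/q-1}$. Together with (3.3), this gives $\|u_n(U)\|_r=O(n^{-\nu})$ for some $\nu>0$. Hence $\sigma_n^2\to1$, and (U$_r$) holds.

Take $\zeta$ as the first variable of a unit, and $n^\nu\zeta u_n(U)$ as the $n$th variable for $n\ge2$. These variables are centered and bounded in $L^r$. The weights $\mathbf e_1+n^{-\nu}\mathbf e_n$ produce the projections $\varphi_n$.

*Failure of coverage.* Let $E_k$ be the event that exactly one pilot unit, say $i$, has $U_i\le1/m$. Then $P(E_k)\to1/e$. Given $E_k$, the variable $s$ in (3.2) satisfies $|s|\le L\sqrt m$ with probability tending to one.

On this event, $\hat\sigma_m^2\to1$ uniformly, because $q>2$. Thus $\tau=\lfloor a\hat\sigma_m^2\rfloor+1\in[a/2,2a]$, and $U_i\in A_\tau$ by the definition of $A_\tau$. No other pilot unit lies in $A_\tau$. Given the pilot, the probability that a second-stage unit lies in $A_\tau$ is at most $2a\max_nP(U\in A_n)$. This tends to zero by (3.3) and $q>2$.

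On an event of probability $1/e-o(1)$, we therefore have $\tau\le2a$ and
$$\tau T_\tau=\zeta_iL\sqrt a+\sum_{l\le\tau}\zeta_l .$$
Kolmogorov's inequality gives $\max_{n\le2a}|\sum_{l\le n}\zeta_l|=O_P(\sqrt a)$. Consequently, $\sqrt a\,|T_\tau|\ge L/4$ with probability at least $1/e-o(1)$. Since $\theta_\tau=0$, $d=z/\sqrt a$ and $L\to\infty$, the interval misses $\theta_\tau$ with probability at least $1/e-o(1)$ along the sequence $a_k$. ∎
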